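# Minimax Wasserstein Rates for Learning Distributions under an Unknown Convex Constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider learning a distribution whose density is bounded above and below on an unknown convex body in $\mathbb R^d$ and vanishes outside it. The boundary may have edges and corners, and the loss is the Wasserstein-$q$ distance. We show that, with $n$ samples, not knowing the body costs an additive error of order $n^{-\rho}$, where
$$\rho=\min\Big\{\frac{d+3}{2d+2},\ \frac{2+1/q}{d+1},\ \frac1d+\frac1q\Big\}.$$
Our upper and lower bounds agree up to constants for all $d\ge2$ and $1\le q<\infty$, except for $(d,q)=(2,2)$ and $(3,1)$, where they differ by a factor $\log n$. The upper bound is an explicit reduction to the case of a known body. We deduce the minimax rates for uniform distributions on convex bodies, for Gaussians with unknown convex truncation, and for smooth densities with unknown convex support. The uniform law on the convex hull of the sample, which is minimax in total variation, turns out to be polynomially suboptimal in $\mathsf W_1$ and $\mathsf W_2$.

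## 1 Introduction

Data that obey hard convex constraints are common in statistics and machine learning, for instance in truncated samples [DGTZ18, KTZ19] and in constrained generative modeling [LE23]. Such data follow a law of the form
$$\mu_K(\mathrm dx)=\frac{g(x)\mathbf 1_K(x)}{\int_Kg}\,\mathrm dx,$$
where $g$ is a positive weight and $K\subset\mathbb R^d$ is a convex body. We ask how accurately $\mu=\mu_K$ can be learned in the Wasserstein distance $\mathsf W_q$ from independent samples $X_1,\dots,X_n$ when $K$ is unknown.

For a known support, the question is well understood. The empirical measure cannot beat the rate $n^{-1/d}$ [Dud69]. For $s$-smooth densities bounded below on the cube, the minimax rate is $n^{-(s+1)/(2s+d)}$ when $d\ge3$ [NWB22].

For an unknown convex support, the theory concerns other losses. When $g$ is constant, the maximum likelihood estimator is the uniform law on the convex hull of the sample. Its total variation error is of order $n^{-2/(d+1)}$ in the worst case, which is minimax [KT93, Bru18]. This gives a $\mathsf W_q$ error of order at most $n^{-2/(q(d+1))}$. To our knowledge, the minimax rate in $\mathsf W_q$ was not known for any $d\ge2$ and finite $q$, even for constant $g$.

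There are two difficulties. The hull always errs inward, so its local errors add up instead of cancelling. Also, the right scale for a correction depends on the local curvature of $\partial K$, which is unknown and unbounded.

Our estimator $\hat\mu$ treats the hull and its vertices separately. Inside the hull, it runs any learner designed for a known support. It then adds a small ball of mass next to each vertex, with a radius set by the distance to nearby vertices. Let $\tilde\mu$ be the same estimator with the true conditional law used inside the hull. Then
$$\mathsf W_q(\hat\mu,\mu)\le\underbrace{\mathsf W_q(\hat\mu,\tilde\mu)}_{\text{interior error}}+\underbrace{\mathsf W_q(\tilde\mu,\mu)}_{\text{boundary error}}.\tag{1}$$
Most of our work concerns the second term. We make the following contributions.

- In Section 2.3, we bound the boundary error for every convex body, with no regularity assumption on $\partial K$ or $g$. The boundary correction does not depend on $q$.
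- In Section 2.4, we prove a matching lower bound, which holds even when $g$ is known. We also show that the maximum likelihood estimator is suboptimal.
- In Section 2.5, we derive the minimax rates for three standard models.

Table 1 lists the results for $q=1,2$.

**Table 1.** Worst-case error with an unknown convex support, for $d\ge4$. The last three rows are minimax rates.

| Model | Estimator | $\mathsf W_1$ | $\mathsf W_2$ |
|---|---|---|---|
| Uniform | Empirical measure | $\gtrsim n^{-1/d}$ | $\gtrsim n^{-1/d}$ |
| Uniform | Convex hull (Proposition 4) | $n^{-2/(d+1)}$ | $\gtrsim n^{-2/(d+1)}$ |
| Uniform | Corollary 5(a) | $n^{-3/(d+1)}$ | $n^{-5/(2d+2)}$ |
| Truncated Gaussian | Corollary 5(b) | $n^{-1/2}+n^{-3/(d+1)}$ | $n^{-5/(2d+2)}$ |
| $s$-smooth | Corollary 5(c) | $n^{-\frac{s+1}{2s+d}}+n^{-3/(d+1)}$ | $n^{-\frac{s+1}{2s+d}}+n^{-5/(2d+2)}$ |

### 1.1 Related Works

Learning a convex body from uniform samples has been studied in learning theory [GR09] and in statistics [KT93, Bru18]. It also supplies the hardest instances for log-concave density estimation in Hellinger distance [KDR19]. The volume of the body can be estimated faster than the body itself [Gay97, BR16], and [LM25] extends the method of [BR16] to linear functionals. Section 3 explains what we take from these two papers.

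Our geometric estimates build on the theory of caps and random polytopes [BL88]. We measure depth by the volume of a polar body, as in [MW98]. Proposition 1 is an integral counterpart of the volume-sensitive bound on caps in [AAFM19], and we borrow from that paper the idea of counting small caps through polarity.

On the transport side, [Pey18, Led19] bound Wasserstein distances by negative Sobolev norms. Yu, Zhang and Yu [YZY24] compare a constrained Gibbs law with its penalized version by moving mass along the rays of the body and settling the imbalance between rays near an interior point. We also move mass along rays, but average their center over a ball. This is Bogovskii's construction [Bog79].

**Notation.** We write $B$ for the closed unit ball and $\pi$ for the uniform law on $B$. The volume and the polar of a set $A$ are $|A|$ and $A^\circ$. For a random variable $Y$, we write $\|Y\|_q=(\mathbb E|Y|^q)^{1/q}$. Thus $\mathsf W_q(\mu,\nu)$ is the infimum of $\|X-Y\|_q$ over couplings of $X\sim\mu$ and $Y\sim\nu$. Throughout, $d\ge2$ and $1\le q<\infty$. The positive constants $c,C$ may change from line to line. They depend only on $d$, $q$ and the model parameters $R,b,b_0,s$ introduced below.

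## 2 Main results

### 2.1 Setting

**Assumption 1.** The convex body $K$ satisfies $2B\subset K\subset RB$, where $R\ge3$.

**Assumption 2.** The weight $g$ is measurable and satisfies $1/b\le g\le b$ on $RB$.

The inner radius $2$ only fixes the scale. For uniform distributions, Corollary 5(a) dispenses with Assumption 1.

An *interior learner* $\mathcal A$ is a measurable rule that receives a convex body $L$ and points $Y_1,\dots,Y_k\in L$, and returns a probability measure on $L$. Its error is
$$\mathrm{err}(m)=\sup_{k\ge m}\ \sup_{B\subset L\subset RB}\mathbb E\,\mathsf W_q\big(\mathcal A(L;Y_1,\dots,Y_k),\mu_L\big),\qquad Y_i\overset{\text{iid}}\sim\mu_L .$$

**Example 2.1** (Known weight). If $g$ is known, for instance constant, then $\mathcal A$ returns $\mu_L$ and $\mathrm{err}=0$.

**Example 2.2** (Truncated Gaussian). The weight is an unknown Gaussian density. Its mean has norm at most $b_0$ and its covariance lies between $I/b_0$ and $b_0I$, where $b_0\ge1$.

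**Example 2.3** (Smooth density). The weight is unknown, satisfies $g\ge1/b$, and has Hölder norm of order $s>0$ at most $b$, where $b\ge2$.

### 2.2 The Estimator

For $t\in(0,1]$, let $\kappa_{x,t}$ be the uniform law on the ball $(1-t)x+tB$, and let $\kappa_{x,0}=\delta_x$. This ball lies in every convex set that contains $x$ and $B$. Put $\lambda=n/2$ and $t_0=\lambda^{-1/d}$.

**Step 1.** Draw $N\sim\mathrm{Poisson}(\lambda)$. If $N\le n$, let $L$ be the convex hull of $X_1,\dots,X_N$, let $V$ be its vertex set, and let $N_\circ=N-\#V$. If $N>n$, or $B\not\subset L$, or $N_\circ=0$, return $\delta_{X_1}$.

**Step 2.** For $v\in V$, let $\ell_v$ be the distance from $v$ to its $(d+1)$-th nearest other vertex, with $\ell_v=\infty$ if there is none. Set
$$t_v=\min\big\{1/2,\ \max\{t_0,\ \ell_v/4\}\big\}.$$

**Step 3.** Run $\mathcal A$ on $L$ and the $N_\circ$ points that are not vertices, obtaining $\nu$. Return
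$$\hat\mu=\frac{N_\circ}N\,\nu+\frac1N\sum_{v\in V}\kappa_{v,t_v}.\tag{2}$$

The output is always supported in $K$. For fixed $d$, the work outside the call to $\mathcal A$ is polynomial in $n$.

### 2.3 Upper Bound on the Wasserstein Error

For $x$ in the interior of $K$, define
$$\Delta(x)=\mathrm{dist}(x,\partial K),\qquad \omega(x)=\frac1{|(K-x)^\circ|}.$$
The hull is likely to miss $x$ only when $\omega(x)\lesssim1/n$. The next proposition limits how deep such points can lie.

**Proposition 1.** *For every convex body $K\subset\mathbb R^d$, the following hold with constants depending only on $d$.*

*(a) For each interior point $x$, we have $\omega(x)\ge c\Delta(x)^d$, and $K$ contains an ellipsoid centered at $x$ of volume at least $c\,\omega(x)$.*

*(b) For every $\varepsilon>0$,*
$$\int_{\{\omega\le\varepsilon\}}\Delta(x)^d\,\mathrm dx\le C\varepsilon^2 .$$

Part (b) has the right order both for a ball and near the tip of a cone, which lets us treat all convex bodies at once.

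Let $\rho$ be the exponent in the abstract. Put $r_n=n^{-\rho}\log n$ if $(d,q)\in\{(2,2),(3,1)\}$, and $r_n=n^{-\rho}$ otherwise.

**Theorem 2.** *Under Assumptions 1 and 2, for every interior learner and every $n\ge2$, the estimator of Section 2.2 satisfies*
$$\mathbb E\,\mathsf W_q(\hat\mu,\mu)\le\mathrm{err}(cn)+Cr_n .$$

The exponent has three regimes.

- If $d=2$ and $q\le2$, then $\rho=\frac{d+3}{2d+2}=\frac56$. The error comes from fluctuations of the missing mass over large parts of the boundary.
- If $\frac2{d-1}\le q\le\frac{d^2}{d-1}$, then $\rho=\frac{2+1/q}{d+1}$. The error comes from a boundary layer of width $n^{-1/(d+1)}$.
- If $q\ge\frac{d^2}{d-1}$, then $\rho=\frac1d+\frac1q$. The error comes from a single corner.

### 2.4 Lower Bounds

**Theorem 3.** *Fix any weight $g$ satisfying Assumption 2. For all large $n$, every estimator $\bar\mu$, possibly randomized and depending on $g$, satisfies*
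$$\sup_{2B\subset K\subset3B}\mathbb E\,\mathsf W_q(\bar\mu,\mu_K)\ge cn^{-\rho},$$
*where the supremum is over convex bodies.*

So the exponent $\rho$ cannot be improved for any nonempty class of weights. The uncorrected hull does not attain it for $q=1,2$.

**Proposition 4.** *Let $\mu$ be uniform on $3B$, and let $L_n$ be the convex hull of $X_1,\dots,X_n$. For all large $n$, we have $\mathbb E\,\mathsf W_1(\mu_{L_n},\mu)\ge cn^{-2/(d+1)}$.*

### 2.5 Minimax Rates

Let $\mathcal R_n=\inf_{\bar\mu}\sup_\mu\mathbb E\,\mathsf W_q(\bar\mu,\mu)$ be the minimax risk of a model.

**Corollary 5.** *The following hold for all large $n$.*

***(a)*** *For uniform distributions on arbitrary convex bodies of diameter at most one, and also for Example 2.1 under Assumptions 1 and 2,*
$$cn^{-\rho}\le\mathcal R_n\le Cr_n .$$

***(b)*** *For Example 2.2 under Assumption 1,*
$$c\,(n^{-1/2}+n^{-\rho})\le\mathcal R_n\le C\,(n^{-1/2}+n^{-\rho}).$$

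***(c)*** *For Example 2.3 under Assumption 1, with $d\ge3$,*
$$c\,\big(n^{-\frac{s+1}{2s+d}}+n^{-\rho}\big)\le\mathcal R_n\le C\,\big(n^{-\frac{s+1}{2s+d}}+n^{-\rho}\big).$$

Parts (b) and (c) have no logarithm because $\rho>1/2$ at both exceptional pairs. By part (a), learning a convex body to accuracy $\varepsilon$ in a fixed dimension $d\ge4$ takes $\Theta(\varepsilon^{-(d+1)/3})$ samples in $\mathsf W_1$ and $\Theta(\varepsilon^{-2(d+1)/5})$ samples in $\mathsf W_2$. The maximum likelihood estimator needs $\Omega(\varepsilon^{-(d+1)/2})$ samples in both cases.

## 3 Relation to [BR16, LM25] and [NWB22, Div22]

### 3.1 Comparison with [BR16, LM25]

Baldin and Reiß [BR16] show, in a Poisson model, that the number of vertices divided by the intensity is an unbiased correction for the volume missed by the hull. Their volume estimator attains the optimal rate $n^{-(d+3)/(2d+2)}$. Last and Molchanov [LM25] extend this correction to the integral of a fixed function. The idea of letting each vertex stand for one unit of missing mass comes from these papers, as do the statistic $M(\psi)$ and the conditional independence in Lemma 7.

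A Wasserstein bound must control all locations and scales together, and this produces the two other exponents in $\rho$. For larger $q$, it also requires spreading each vertex at a scale adapted to the local geometry.

### 3.2 Comparison with [NWB22, Div22]

Niles-Weed and Berthet [NWB22] work on a known cube. Divol [Div22] obtains the same rate, in terms of the intrinsic dimension, when the support is an unknown smooth manifold without boundary. Corollary 5(c) shows that an unknown convex boundary can change the rate. In $\mathsf W_2$, it does so exactly when $d\ge5$ and $s>(3d-2)/(2d-8)$.

## 4 Discussion

We have determined the cost of an unknown convex constraint for every finite Wasserstein order. A factor $\log n$ remains between the bounds of Corollary 5(a) at $(d,q)=(2,2)$ and $(3,1)$, and we do not identify the correct power of the logarithm there. Our results are for fixed dimension, and we have not optimized the dependence of the constants on $d$. Unbounded constraint sets and weights that vanish at the boundary are not covered.

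## Appendix A. Proofs of Section 2.3

**Additional notation.** We write
$$\alpha=\frac{d-1}{d+1},\qquad\tau=\lambda^{-1/(d+1)},\qquad u=\lambda t^d .$$
The *window* $U_t(z)$ is the closed ball of radius $(R+5)t$ centered at $z$.

For any ball $U$ of radius $r$ and any $h>0$,
$$|\{x\in K\cap U:\Delta(x)\le h\}|\le Cr^{d-1}h.\tag{3}$$
Indeed, these points lie within distance $h$ of the boundary of the convex set $K\cap U$. Its inner parallel sets have surface area at most that of $U$, so the coarea formula gives (3).

### A.1 Proof of Proposition 1

Let $P=(K-x)^\circ$. Since $K-x\supset\Delta(x)B$, we have $\Delta(x)P\subset B$, and hence $\omega(x)\ge\Delta(x)^d/|B|$.

By John's theorem, there are a point $y_0$ and an ellipsoid $\mathcal E$ centered at the origin with
$$y_0+\mathcal E\subset P\subset y_0+d\mathcal E .$$
Since $|\mathcal E||\mathcal E^\circ|=|B|^2$, we have $c\,\omega(x)\le|\mathcal E^\circ|\le C\omega(x)$. Since $0\in P$, we also have $P\subset2d\mathcal E$. Taking polars gives $K\supset x+(2d)^{-1}\mathcal E^\circ$, which proves (a).

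For (b), consider the caps $H(x,y)=\{z\in K:\langle y,z-x\rangle\ge0\}$. Suppose that $\omega(x)\le\varepsilon$. Take $y\in y_0+\frac12\mathcal E$ and $z\in H(x,y)$. For every $y'\in\frac12\mathcal E$ we have $y+y'\in P$, so
$$\langle y',z-x\rangle\le\langle y+y',z-x\rangle\le1 .$$
Thus $H(x,y)\subset x+2\mathcal E^\circ$, and $|H(x,y)|\le C_1\varepsilon$.

Now define
$$S=\{(x,y)\in K\times B:\ |H(x,y)|\le C_1\varepsilon\}.$$
A cap does not change when $y$ is multiplied by a positive number. So if $\omega(x)\le\varepsilon$, the section of $S$ at $x$ contains $\Delta(x)(y_0+\frac12\mathcal E)$, which has volume at least $(2d)^{-d}\Delta(x)^d/\varepsilon$. On the other hand, the section of $S$ at any $y\ne0$ is a union of nested caps, each of volume at most $C_1\varepsilon$. Fubini's theorem gives
$$\frac{(2d)^{-d}}{\varepsilon}\int_{\{\omega\le\varepsilon\}}\Delta^d\le|S|\le C_1\varepsilon|B|.\qquad\blacksquare$$

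### A.2 Proof of Theorem 2

We first describe the plan. Contracting $K$ onto $B$ along segments produces a flux between $\tilde\mu$ and $\mu$ that stays inside $K$. Its component at scale $t$ compares, in each window, the mass missed by the hull with the vertices for which $t_v\le t$. Where vertices are plentiful, the two cancel up to a square-root fluctuation. Where they are sparse, the rule for $t_v$ discards them and only the small missing mass remains. Proposition 1 then lets us sum over windows and scales.

A *flux* of a signed measure $\sigma$ on $K$ is a field $J\in L^1(K;\mathbb R^d)$ such that $\int\varphi\,\mathrm d\sigma=\int_K\langle\nabla\varphi,J\rangle$ for all $\varphi\in C^1(\mathbb R^d)$. Define
$$\|\sigma\|_*=|\sigma(K)|+\inf\big\{\|J\|_{L^q(K)}:\ J\text{ is a flux of }\sigma-\sigma(K)\pi\big\}.$$
This quantity is homogeneous and satisfies the triangle inequality. For $x\in K$, let
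$$j_t(z,x)=\frac{x-z}{t}\cdot\frac{\mathbf 1\{|z-(1-t)x|\le t\}}{t^d|B|}.$$
The next three lemmas are proved in Section A.3.

**Lemma 6.** *Let $K$ be a convex body with $B\subset K\subset RB$.*

*(a) For $x\in K$ and $t'\in[0,1]$, the field $\int_{t'}^1j_t(\cdot,x)\,\mathrm dt$ is a flux of $\kappa_{x,t'}-\pi$.*

*(b) We have $|j_t(z,x)|\le Ct^{-d}\mathbf 1\{|x-z|\le(R+1)t\}$. For $t\le1/2$, the support of $j_t(z,\cdot)$ has diameter at most $4t$.*

*(c) If $\sigma$ has a density bounded in absolute value by $A$, then $\sigma-\sigma(K)\pi$ has a flux bounded by $CA$.*

*(d) If $\mu,\nu$ are probability measures with densities on $K$, and the density of $\mu$ is at least $c$, then $\mathsf W_q(\mu,\nu)\le C\|\nu-\mu\|_*$.*

The loss is at most $2R$, so we may take $n$ large and ignore the event $\{N>n\}$, which has probability at most $e^{-cn}$. We therefore extend the sample to an infinite sequence and work with $\Xi=\{X_1,\dots,X_N\}$, a Poisson process of intensity $\lambda\mu$. For a Borel set $U$ and a bounded measurable function $\psi$, define
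$$D_U=\lambda\mu(U\setminus L),\qquad N_U=\#(V\cap U),\qquad M(\psi)=\sum_{v\in V}\psi(v)-\lambda\int_{K\setminus L}\psi\,\mathrm d\mu .$$

**Lemma 7.** *Given $V$, the set $\Xi\setminus V$ is a Poisson process of intensity $\lambda\mu$ restricted to $L$. Moreover, there is a constant $c_0>0$ such that, with $w=e^{-c_0\lambda\omega}$ and $a(U)=\lambda\int_{K\cap U}w$, the following hold.*

*(a) $\|D_U\|_q\le Ca(U)$.*

*(b) If $a(U)\le1$, then $\mathbb E\big[N_U^q\mathbf 1\{N_U\ge d+2\}\big]\le Ca(U)^{d+2}$.*

*(c) If $|\psi|\le\mathbf 1_U$, then $\|M(\psi)\|_q\le C\sqrt{1+a(U)}$.*

**Lemma 8.** *Let $a_t(z)=a(U_t(z))$ for $t\in(0,1]$ and $z\in K$. There is a measure $\gamma$ on $K$ of mass at most $C$ such that, with $A_t(z)=\big(u^{d-1}\gamma(U_t(z))\big)^{1/(d+1)}$, the following hold.*

*(a) $a_t(z)\le C\min\{u,u^\alpha\}$. In particular, $a(K)=a_1(0)\le C\lambda^\alpha$.*

*(b) $\int_Ka_t^p\le Ct\,(t/\tau)^{(d-1)p}$ for $1\le p\le d+1$. If $t\ge\tau$, this also holds for $1/2\le p<1$.*

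*(c) If $t\ge t_0$, then $a_t(z)\le C\min\{1,t/\Delta(z)\}\,A_t(z)$.*

**Step 1: reduction to a signed measure.** Let $\mathcal G=\{B\subset L,\ N_\circ\ge cn\}$ for a small constant $c$. Take a $\frac14$-net of the unit sphere and, for each $e$ in the net, the ball $\frac74e+\frac14B\subset2B$. If each of these balls contains a point of $\Xi$, then the support function of $L$ exceeds $1$ on the unit sphere. In that case $B\subset L$, and no point of $B$ is a vertex. Poisson tail bounds now give $\mathbb P(\mathcal G^c)\le Ce^{-cn}$.

On $\mathcal G$, let $\tilde\mu$ be the measure (2) with $\nu$ replaced by $\mu_L$. Then $\mathsf W_q(\hat\mu,\tilde\mu)\le\mathsf W_q(\nu,\mu_L)$. By Lemma 7, given $(V,N_\circ)$, the learner receives independent samples from $\mu_L$. So the interior error in (1) contributes at most $\mathrm{err}(cn)$.

For the boundary error, let $\sigma_0$ be the restriction of $\mu$ to $K\setminus L$, and let
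$$\sigma=\frac1\lambda\sum_{v\in V}\kappa_{v,t_v}-\sigma_0 .$$
Expanding (2) gives
$$N(\tilde\mu-\mu)=\lambda\big(\sigma-\sigma(K)\mu\big)+\frac{N_\circ-\lambda\mu(L)}{\mu(L)}\big(\sigma_0(K)\mu-\sigma_0\big).$$
On $\mathcal G$ we have $N\ge c\lambda$ and $\mu(L)\ge c$. Lemma 6(c) gives $\|\mu\|_*\le C$, and Lemma 7 gives $\mathbb E\big[|N_\circ-\lambda\mu(L)|\,\big|\,V\big]\le\sqrt\lambda$. By Lemma 6(d),
$$\mathbb E\big[\mathbf 1_{\mathcal G}\mathsf W_q(\tilde\mu,\mu)\big]\le C\,\mathbb E\|\sigma\|_*+C\lambda^{-1/2}\,\mathbb E\|\sigma_0\|_* .\tag{4}$$

Lemmas 6(b), 7(a) and 8(a) give
$$\Big\|\int j_t(z,x)\,\sigma_0(\mathrm dx)\Big\|_q\le\frac{Ca_t(z)}u\le C\min\{1,u^{-2/(d+1)}\}\le C\tau t^{-d/(d+1)},$$
as well as $\mathbb E\sigma_0(K)\le C\tau^2$. Integrating in $t$ and using Lemma 6(a), we obtain $\mathbb E\|\sigma_0\|_*\le C\tau$. So the last term of (4) is at most $C\lambda^{-(d+3)/(2d+2)}$. By Lemma 7(c), the same bound holds for $\mathbb E|\sigma(K)|=\mathbb E|M(1)|/\lambda$.

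It remains to bound a flux of $\sigma-\sigma(K)\pi$. By Lemma 6(a), one such flux is $J=\int_0^1J_t\,\mathrm dt$, where
$$J_t(z)=\frac1\lambda\sum_{v:\,t_v\le t}j_t(z,v)-\int_{K\setminus L}j_t(z,x)\,\mu(\mathrm dx).$$
Put $e(t)=\big(\int_K\mathbb E|J_t(z)|^q\,\mathrm dz\big)^{1/q}$. By Minkowski's inequality, a range of scales contributes at most the integral of $e(t)$ over that range to $\mathbb E\|J\|_{L^q(K)}$.

**Step 2: a single window.** Fix $z$ and $t$, and write $U=U_t(z)$ and $a=a_t(z)$. Each coordinate of $J_t(z)$ has the form $CZ/u$, where
$$Z=\sum_{v:\,t_v\le t}\psi(v)-\lambda\int_{K\setminus L}\psi\,\mathrm d\mu .$$
Here $\psi$ is deterministic, satisfies $|\psi|\le1$, and has the support properties in Lemma 6(b).

If $t<t_0$, the sum is empty, so $\|Z\|_q\le Ca$. If $t\ge1/2$, every vertex is included, so $Z=M(\psi)$.

Now let $t_0\le t<1/2$, so that $t_v\le t$ if and only if $\ell_v\le4t$. If the support of $\psi$ contains at least $d+2$ vertices, they are all included. Otherwise at most $d+1$ of its vertices are omitted. In both cases,
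$$|Z-M(\psi)|\le d+1 .$$
Also, if some vertex in the support of $\psi$ is included, then $N_U\ge d+2$. Hence
$$|Z|\le D_U+N_U\mathbf 1\{N_U\ge d+2\}.$$
Use the first bound when $a>1$ and the second when $a\le1$. Lemma 7 yields
$$\mathbb E|Z|^q\le C\begin{cases}a^{\min\{q,\,d+2\}},&a\le1,\\ a^{q/2},&a>1.\end{cases}\tag{5}$$

**Step 3: the extreme scales.** For $t\ge1/2$, Lemmas 7(c) and 8(a) give $e(t)\le C\lambda^{\alpha/2-1}=C\lambda^{-(d+3)/(2d+2)}$.

For the other scales, we record one computation. Suppose that $\mathbb E|Z|^q\le Ca^p$ for all $z$, with $p$ in the range of Lemma 8(b). Then
$$t\,e(t)\le\frac{Ct^{1+1/q}}{\lambda t^d}\Big(\frac t\tau\Big)^{(d-1)p/q}=C\tau^{2+1/q}\Big(\frac t\tau\Big)^{\beta(p)},\qquad\beta(p)=\frac{1-(d-1)(q-p)}q .\tag{6}$$
Let $p_0=\min\{q,d+1\}$. The right side of (6) is at most $C\lambda^{-\rho}$ in each of the following situations.

- At $t=\tau$, it equals $C\lambda^{-(2+1/q)/(d+1)}$.
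- At $t=1/2$ with $p=q/2$, it is of order $\lambda^{-(d+3)/(2d+2)}$.
- At $t=t_0$ with $p=p_0$, it is at most $C\tau^{2+1/q}$ if $q\le d+1$. If $q>d+1$, it equals $C\lambda^{-1/d-1/q}$, because $t_0/\tau=\tau^{1/d}$.

For $t<t_0$, we have $\mathbb E|Z|^q\le Ca^q\le Cu^{q-p_0}a^{p_0}$. So (6) holds with $p=p_0$ and an extra factor $u^{1-p_0/q}$, which equals one at $t_0$. The total power of $t$ is then $1/q+1-p_0/q>0$. Therefore $\int_0^{t_0}e(t)\,\mathrm dt\le C\lambda^{-\rho}$.

**Step 4: the scales $t_0\le t<1/2$, for $q\ne d^2/(d-1)$.** Suppose first that $q\le2d+2$. Then $q/2\le p_0$, so (5) gives $\mathbb E|Z|^q\le C\min\{a^{p_0},a^{q/2}\}$. Apply (6) with $p=p_0$ on $[t_0,\tau]$ and with $p=q/2$ on $[\tau,1/2)$.

The integral of a nonzero power of $t$ against $\mathrm dt/t$ is at most a constant times its larger endpoint value. A zero power costs an additional factor $\log n$. Now $\beta(p_0)=0$ only for $q=d^2/(d-1)$, and $\beta(q/2)=0$ only for $(d,q)=(2,2)$ and $(3,1)$. The endpoint values listed in Step 3 give
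$$\int_{t_0}^{1/2}e(t)\,\mathrm dt\le Cr_n .$$

Suppose next that $q>2d+2$. Since $u\ge1$, (5) and Lemma 8(a) give $\mathbb E|Z|^q\le Cu^{\alpha(q/2-d-1)}a^{d+1}$. Lemma 8(b) with $p=d+1$ reads $\int_Ka_t^{d+1}\le Ct^du^{d-1}$. Hence
$$t\,e(t)\le Ct^{1+d/q}u^{\alpha/2-1}=C\lambda^{-\frac1d-\frac1q}\,u^{\frac1d+\frac1q-\frac12-\frac1{d+1}} .$$
The power of $u$ is negative, so these scales contribute at most $C\lambda^{-1/d-1/q}$.

**Step 5: the scales $t_0\le t<1/2$, for $q=d^2/(d-1)$.** Here Step 4 would lose a logarithm, so we combine the scales before integrating in $z$. We have $q/2<d+1<q\le d+2$. Let $\phi(a)=\min\{a^q,a^{q/2}\}$. By (5) and Lemma 8(c),
$$\|tJ_t(z)\|_q^q\le C\,(t/u)^q\min\{1,t/\Delta(z)\}\,\phi(A_t(z)).$$
Apply Minkowski's inequality, and then Hölder's inequality for $\mathrm dt/t$ with the weight $\max\{t/\Delta(z),\Delta(z)/t\}^{1/2}$. Each negative power of this weight has a finite integral that does not depend on $z$. We obtain
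$$\Big\|\int_{t_0}^{1/2}J_t(z)\,\mathrm dt\Big\|_q^q\le C\int_{t_0}^{1/2}\Big(\frac t{\Delta(z)}\Big)^{1/2}\Big(\frac tu\Big)^q\phi(A_t(z))\,\frac{\mathrm dt}t .\tag{7}$$

For a dyadic cube $Q$, define $A_Q$ by $A_Q^{d+1}=(\lambda|Q|)^{d-1}\gamma(Q)$. A window $U_t(z)$ meets at most $C$ dyadic cubes with side length in $[t,2t)$, and $\phi(A_t(z))\le C\sum\phi(A_Q)$, where the sum is over those cubes. The points $z$ whose window meets a given such cube lie in a ball of radius $Ct$. By (3), the integral of $(t/\Delta)^{1/2}$ over the part of this ball in $K$ is at most $Ct^d$.

Since $1+q/d-q=1-d$, the integral of (7) over $K$ is therefore at most
$$C\sum_Q\frac{|Q|^{1+q/d}}{(\lambda|Q|)^q}\,\phi(A_Q)=C\lambda^{-1-q/d}\int\sum_{Q\ni x}\min\big\{A_Q^{q-d-1},A_Q^{q/2-d-1}\big\}\,\gamma(\mathrm dx),$$
where cubes with $\gamma(Q)=0$ are omitted. Passing from a cube to its parent multiplies $A_Q$ by at least $2^{d\alpha}>1$. The two exponents in the minimum have opposite signs, so the inner sum is bounded by a constant. As $\gamma(K)\le C$, these scales contribute at most $C\lambda^{-1/d-1/q}$.

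Steps 3–5 give $\mathbb E\|J\|_{L^q(K)}\le Cr_n$. Together with Step 1, this proves the theorem. $\blacksquare$

### A.3 Proofs of the Auxiliary Lemmas

**Proof of Lemma 6.** Substitute $z=(1-t)x+ty$ with $y\in B$. Then $z\in K$ by convexity, and $(x-z)/t=x-y$. Thus
$$-\frac{\mathrm d}{\mathrm dt}\int\varphi\big((1-t)x+ty\big)\,\pi(\mathrm dy)=\int_K\langle\nabla\varphi(z),j_t(z,x)\rangle\,\mathrm dz .$$
Integrating over $[t',1]$ proves (a).

Part (b) holds because $|x-y|\le R+1$, and because $j_t(z,\cdot)$ is supported in a ball of radius $t/(1-t)$. It follows that $\int_K|j_t(z,x)|\,\mathrm dx\le C$. So the flux $\int_0^1\!\int j_t(\cdot,x)\,\sigma(\mathrm dx)\,\mathrm dt$ proves (c).

For (d), we follow [Pey18, Led19]. Let $J$ be a flux of $\nu-\mu$. The case $q=1$ is Kantorovich duality. For $q>1$, we use [AGS08, Theorem 8.3.1]: if a weakly continuous curve $(\mu_\theta)$ solves the continuity equation with velocity $v_\theta$, then $\mathsf W_q(\mu_0,\mu_1)\le\int_0^1\|v_\theta\|_{L^q(\mu_\theta)}\,\mathrm d\theta$. The curve $\mu_\theta=(1-\theta)\mu+\theta\nu$ has density $f_\theta\ge c(1-\theta)$ on $K$ and velocity $J/f_\theta$. Hence
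$$\mathsf W_q(\mu,\nu)\le C\|J\|_{L^q(K)}\int_0^1(1-\theta)^{1/q-1}\,\mathrm d\theta\le C\|J\|_{L^q(K)}.\qquad\blacksquare$$

**Proof of Lemma 7.** For a Poisson process of finite diffuse intensity $\Lambda$ and a measurable $F\ge0$, the multivariate Mecke formula [LP17, Chapter 4] states that
$$\mathbb E\sum_{S\subset\Xi,\ \#S=j}F(S,\Xi\setminus S)=\frac1{j!}\int\mathbb E\,F(\{x_1,\dots,x_j\},\Xi)\,\mathrm d\Lambda^{\otimes j}.$$
The set $V$ is the unique subset $S\subset\Xi$ that is in convex position and satisfies $\Xi\setminus S\subset\mathrm{conv}\,S$. Therefore
$$\mathbb E\,F(V,\Xi\setminus V)=\sum_{j\ge0}\frac1{j!}\int e^{-\Lambda(K\setminus\mathrm{conv}\,S)}\,\mathbb E\,F(S,\Xi\cap\mathrm{conv}\,S)\,\mathrm d\Lambda^{\otimes j},\tag{8}$$
where the integral is over sets $S=\{x_1,\dots,x_j\}$ in convex position. This proves the statement about the conditional law.

Split the ellipsoid of Proposition 1(a) into $2^d$ orthants along its principal axes. If each orthant contains a point of $\Xi$, then $x\in L$. Hence
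$$\mathbb P(x\notin L)\le2^de^{-c_1\lambda\omega(x)} .$$
Let $k=\max\{\lceil q\rceil,d+2\}$ and $c_0=c_1/k$. Then $\mathbb P(x\notin L)^{1/p}\le2w(x)$ for $1\le p\le k$. Minkowski's inequality gives (a).

For (b), write $(m)_j=m(m-1)\cdots(m-j+1)$. A vertex lies outside the hull of the other points. So for $j\le k$, the Mecke formula and Hölder's inequality give
$$\mathbb E(N_U)_j\le\lambda^j\int_{U^j}\mathbb P(x_1,\dots,x_j\notin L)\,\mathrm d\mu^{\otimes j}\le\big(Ca(U)\big)^j .$$
Part (b) follows, since $m^q\mathbf 1\{m\ge d+2\}\le C\big((m)_{d+2}+(m)_k\big)$ for all integers $m\ge0$.

For (c), let $|\theta|\le1$. Formula (8), applied with $F=1$ and intensity $e^{\theta\psi}\lambda\mu$, can be rewritten under the original intensity as
$$\mathbb E\exp\Big(\theta\sum_{v\in V}\psi(v)-\lambda\int_{K\setminus L}(e^{\theta\psi}-1)\,\mathrm d\mu\Big)=1 .$$
Since $e^y-1-y\le y^2$ for $|y|\le1$, we get $\mathbb E\exp(\theta M(\psi)-\theta^2D_U)\le1$. Using both signs of $\theta$, we find for $0<\theta\le1$ and $y\ge0$ that
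$$\mathbb P\big(\theta|M(\psi)|-\theta^2D_U>y\big)\le2e^{-y}.$$
Thus $\|M(\psi)\|_q\le\theta\|D_U\|_q+C/\theta$. Take $\theta=(1+a(U))^{-1/2}$ and use (a). $\blacksquare$

**Proof of Lemma 8.** Let $\gamma(\mathrm dx)=\lambda^2\Delta(x)^d\sqrt{w(x)}\,\mathrm dx$ on $K$. By Proposition 1(b),
$$\gamma(K)=\lambda^2\int_0^\infty\frac{c_0\lambda}2e^{-c_0\lambda\varepsilon/2}\Big(\int_{\{\omega\le\varepsilon\}}\Delta^d\Big)\mathrm d\varepsilon\le C .$$
Let $U=U_t(z)$ and $I=\int_{K\cap U}\sqrt w$. Splitting the integral at $\Delta=h$ and using (3), we get
$$I\le C_2t^{d-1}h+h^{-d}\lambda^{-2}\gamma(U).$$
The choice $h=I/(2C_2t^{d-1})$ gives $\lambda I\le CA_t(z)$. Consequently,
$$a_t(z)\le CA_t(z)\sup_{K\cap U}\sqrt w\le CA_t(z).\tag{9}$$
Part (a) follows from (9) and the trivial bound $a_t(z)\le\lambda|U|$.

For (c), we may assume that $\Delta(z)\ge2(R+5)t$. Then $\Delta\ge\Delta(z)/2$ on $U$. Since $\lambda\ge t^{-d}$, Proposition 1(a) gives $\sqrt w\le\exp(-c(\Delta(z)/t)^d)\le Ct/\Delta(z)$ on $U$. Now apply (9).

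For (b), Fubini's theorem gives
$$\int_Ka_t\le Ct^da(K)\le Ct^d\lambda^\alpha,\qquad\int_Ka_t^{d+1}\le C\int_KA_t^{d+1}\le Ct^du^{d-1}.$$
These are the cases $p=1$ and $p=d+1$, and Hölder's inequality covers the values between them.

Finally, let $1/2\le p<1$ and $t\ge\tau$. By (3), the set $\{\Delta\le(R+6)t\}$ has volume at most $Ct$. On this set, the claim follows from the case $p=1$ and Hölder's inequality. For every other $z$, we have $\Delta\ge\tau$ on $U_t(z)$, so $a_t(z)^p\le(C\lambda e^{-c/\tau})^p\le C\tau\le Ct$. $\blacksquare$

## Appendix B. Proofs of Section 2.4

### B.1 Proof of Theorem 3

All three exponents come from one scheme. Take a body $K_0$ with $2B\subset K_0\subset3B$. Take pairwise disjoint caps $H_1^\pm,\dots,H_m^\pm$ of $K_0$, cut off by open half-spaces and disjoint from $2B$. Choose their heights so that each has $g$-mass $\frac1{2n}\int_{2B}g$. For $\xi\in\{\pm1\}^m$, define
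$$K_\xi=K_0\setminus\bigcup_jH_j^{\xi_j},\qquad\mu_\xi=\mu_{K_\xi}.$$
These bodies are convex and share the same normalizing constant. Every remaining cap has the same probability $\eta\in[c/n,1/(2n)]$.

Draw $\xi$ uniformly and draw the data from $\mu_\xi$. The posterior is uniform on the sign vectors whose body contains the data. Thus $\xi_j$ is revealed if a sample point falls in $H_j^+\cup H_j^-$, which has probability at most $1/2$. The unrevealed signs remain independent and uniform.

Let $\xi'$ be a conditionally independent draw from the posterior, and let $S=\{j:\xi_j\ne\xi'_j\}$. Then $\mathbb E\#S\ge m/4$. Given $S$, the signs $(\xi_j)_{j\in S}$ are independent and uniform. Since $\xi$ and $\xi'$ have the same joint law with the data, the triangle inequality gives
$$\max_\xi\mathbb E\,\mathsf W_q(\bar\mu,\mu_\xi)\ge\tfrac12\,\mathbb E\,\mathsf W_q(\mu_\xi,\mu_{\xi'}).\tag{10}$$

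**Step 1: the exponent $(d+3)/(2d+2)$.** Let $K_0=3B$. A cap of volume of order $1/n$ has diameter at most $h=C_3n^{-1/(d+1)}$. Choose $m\ge ch^{1-d}$ points $z_j$ in $\{|x|=3,\ x_1\ge2\}$ at mutual distances at least $10h$, and let $H_j^\pm$ have apex $\pm z_j$.

The function $\varphi(x)=\max\{-1,\min\{x_1,1\}\}$ is $1$-Lipschitz and equals $\pm1$ on $H_j^\pm$. Therefore
$$\mathsf W_1(\mu_\xi,\mu_{\xi'})\ge2\eta\Big|\sum_{j\in S}\xi_j\Big| .$$
By Khintchine's inequality and $\sqrt{\#S}\ge\#S/\sqrt m$, the expectation of the right side is at least $c\eta\sqrt m\ge cn^{-(d+3)/(2d+2)}$.

**Step 2: the exponent $(2+1/q)/(d+1)$.** Keep the same family. Let $A$ be the union of the caps that are present in $K_\xi$ and absent from $K_{\xi'}$. The function $\varphi=(h-\mathrm{dist}(\cdot,A))_+$ is $1$-Lipschitz and vanishes on all other caps. Hence
$$\int\varphi\,\mathrm d(\mu_\xi-\mu_{\xi'})=h\eta\,\#S .$$
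It also vanishes outside $\Omega=\{|x|\ge3-2h\}$, which has probability at most $Ch$ under both laws. For an optimal coupling $(X,Y)$ of the two laws, Hölder's inequality gives
$$h\eta\,\#S\le\mathbb E\big[|X-Y|\,\mathbf 1\{X\in\Omega\text{ or }Y\in\Omega\}\big]\le\mathsf W_q(\mu_\xi,\mu_{\xi'})\,(Ch)^{1-1/q}.$$
So $\mathbb E\,\mathsf W_q(\mu_\xi,\mu_{\xi'})\ge c\eta mh^{1/q}\ge cn^{-(2+1/q)/(d+1)}$.

**Step 3: the exponent $1/d+1/q$.** Let $K_0=\mathrm{conv}(2B\cup\{\pm3e_1\})$ and $m=1$. Take the conical tips $H_1^\pm=K_0\cap\{\pm x_1>3-h_\pm\}$, whose heights $h_\pm$ are of order $n^{-1/d}$.

With probability at least $1/4$, we have $\xi\ne\xi'$. In that case, one of the two laws puts mass at least $c/n$ on $\{x_1>3-h_+/2\}$. This set is at distance at least $h_+/2$ from the support of the other law. Hence $\mathsf W_q(\mu_\xi,\mu_{\xi'})\ge cn^{-1/d-1/q}$.

Inserting each of the three bounds into (10) proves the theorem. $\blacksquare$

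### B.2 Proof of Proposition 4

The function $\varphi(x)=|x|-3d/(d+1)$ is $1$-Lipschitz and has mean zero under $\mu$. Therefore
$$\mathsf W_1(\mu_{L_n},\mu)\ge\frac1{\mu(L_n)}\Big|\int_{L_n}\varphi\,\mathrm d\mu\Big|\ge\int_{3B\setminus L_n}\varphi\,\mathrm d\mu .$$
The expectation of the right side is $\int\varphi(x)\,\mathbb P(x\notin L_n)\,\mu(\mathrm dx)$.

A point within distance $cn^{-2/(d+1)}$ of the boundary lies in a cap of probability at most $1/(2n)$, so it is missed with probability at least $1/2$. These points contribute at least $cn^{-2/(d+1)}$. Where $\varphi<0$, we have $\Delta\ge3/(d+1)$, and the orthant argument of Lemma 7 gives $\mathbb P(x\notin L_n)\le2^de^{-cn}$. $\blacksquare$

## Appendix C. Proof of Corollary 5

**Part (a).** For Example 2.1, the claim is Theorems 2 and 3. For bodies of diameter at most one, the lower bound follows from Theorem 3 by scaling.

For the upper bound, let $L_0$ be the hull of the first half of the sample. By John's theorem, some affine image of $K$ lies between $2B$ and $2dB$. The net argument in Step 1 of Section A.2, together with affine invariance, gives $|L_0|\ge(2d)^{-d}|K|$ with probability at least $1-Ce^{-cn}$.

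Let $\Phi$ be an affine map that sends the John ellipsoid of $L_0$ onto $2B$. On the event above, $2B\subset\Phi K$ and $|\Phi K|\le(2d)^{2d}|B|$. A convex set containing $2B$ and a point $x$ has volume at least $c|x|$. So $\Phi K\subset RB$ for some $R$ depending only on $d$.

Apply Theorem 2 to the image of the second half of the sample, and map the result back by $\Phi^{-1}$, which is $1$-Lipschitz. The output is supported in $K$, so the loss is at most one on the exceptional event.

**Part (b).** Write $g\propto e^{\langle\vartheta,T\rangle}$, where $T$ lists the monomials of degrees one and two and $\vartheta$ ranges over a compact set $\Theta$. Fix $L$ with $B\subset L\subset RB$. Let $f_\vartheta$ be the normalized density on $L$, and let $F(\vartheta)=\int_LTf_\vartheta$.

For $\vartheta\in\mathrm{conv}\,\Theta$, we have $c\le f_\vartheta\le C$. The Jacobian of $F$ is the covariance of $T$ under $f_\vartheta$, which is at least $c\,\mathrm{Cov}_\pi(T)\succeq cI$. Also, $\nabla_\vartheta f_\vartheta=(T-F(\vartheta))f_\vartheta$ is bounded. Hence
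$$|F(\vartheta)-F(\vartheta')|\ge c|\vartheta-\vartheta'|,\qquad\|f_\vartheta-f_{\vartheta'}\|_\infty\le C|\vartheta-\vartheta'|.\tag{11}$$

Given $k$ samples, choose $\hat\vartheta\in\Theta$ so that $F(\hat\vartheta)$ is closest to the empirical mean of $T$. Then $\mathbb E|\hat\vartheta-\vartheta|\le Ck^{-1/2}$. By (11) and Lemma 6(c,d), $\mathrm{err}(m)\le Cm^{-1/2}$. Theorem 2 now gives the upper bound.

For the lower bound, take $K=3B$ and two parameters at distance $cn^{-1/2}$. Since $T$ is Lipschitz on $K$, (11) shows that their $\mathsf W_1$ distance is at least $cn^{-1/2}$. It also shows that their $\chi^2$ divergence is at most $1/n$. Le Cam's two-point method [Tsy09, Theorem 2.2] gives the term $n^{-1/2}$, and Theorem 3 gives the term $n^{-\rho}$.

**Part (c).** We construct an interior learner. Let $B\subset L\subset RB$, let $f$ be the density of $\mu_L$, and let $h=k^{-1/(2s+d)}$ for $k$ samples.

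Partition $L$ into the Voronoi cells of a maximal $h$-separated subset $\{z_j\}\subset L$. Each cell is convex and has diameter at most $2h$. The cell of $z_j$ contains the ball $(1-\theta)z_j+\theta B$, where $\theta=h/(2R+2)$.

Let $\Pi$ be the orthogonal projection in $L^2(L)$ onto the functions that are polynomials of degree less than $s$ on each cell. By equivalence of norms on polynomials, its kernel satisfies $|\Pi(x,y)|\le Ch^{-d}$. The kernel vanishes unless $x$ and $y$ share a cell. Define
$$\hat f=\frac1k\sum_{i=1}^k\Pi(\cdot,Y_i),$$
which integrates to one.

Taylor's theorem gives $\|\Pi f-f\|_\infty\le Ch^s$, and $\Pi f-f$ integrates to zero on each cell. Apply Lemma 6(c) to each cell after translating it and rescaling it by $1/\theta$. This produces a flux of $\Pi f-f$ bounded by $Ch^{s+1}$.

For $\hat f-\Pi f$, use the flux given by Lemma 6(a). Its component at $(z,t)$ is the centered empirical mean of $\Pi[j_t(z,\cdot)]$. With $\ell=\max\{t,h\}$, this function is bounded by $C\ell^{-d}$ and is supported on a set of volume at most $C\ell^d$. Since $k\ell^d\ge1$, Bernstein's inequality bounds the $\|\cdot\|_q$ norm of the component by $C(k\ell^d)^{-1/2}$. For $d\ge3$, the integral over $t$ is at most $Ck^{-1/2}h^{1-d/2}=Ch^{s+1}$.

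Bernstein's inequality for the coefficients on each cell also shows that $\hat f\ge0$, except with probability at most $Ch^{-d}e^{-ckh^d}$. The learner returns $\hat f$ when it is nonnegative and $\pi$ otherwise. Lemma 6(d) yields $\mathrm{err}(m)\le Cm^{-(s+1)/(2s+d)}$, and Theorem 2 gives the upper bound.

The lower bound uses the standard construction, as in [NWB22]. Fix $K=3B$ and $h=n^{-1/(2s+d)}$. Let $\zeta\ne0$ be a smooth odd function supported in $B$. Take $m\ge ch^{-d}$ functions $\zeta_j=\zeta((\cdot-z_j)/h)$ with disjoint supports in $B$, and set
$$g_\xi=1+c_4h^s\sum_j\xi_j\zeta_j,\qquad\xi\in\{\pm1\}^m .$$
For small $c_4$, these weights belong to Example 2.3, and two laws that differ in one sign have $\chi^2$ divergence at most $1/n$. The $C$-Lipschitz test function $h\sum_j(\xi_j-\xi_j')\zeta_j$ shows that the $\mathsf W_1$ distance between two of the laws is at least $ch^{s+1+d}\,\#\{j:\xi_j\ne\xi_j'\}$. Assouad's lemma [Tsy09, Theorem 2.12] gives $\mathcal R_n\ge ch^{s+1}$, and Theorem 3 supplies the term $n^{-\rho}$. $\blacksquare$
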